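# The exact worst-case order of perturbation analysis derivatives in commuting systems with exponential clocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glasserman proved that infinitesimal perturbation analysis (IPA) is unbiased for generalized semi-Markov processes with commuting events by dominating the supremum of the sample derivative. For a bounded cost accumulated over $n$ transitions, his dominating function has mean of order $n^2$. We determine how far this can be reduced when the clocks are exponential. Suppose there are at most $n$ event types, one with mean clock time $\theta\in[1,2]$ and the others with mean one. Then the worst-case expected supremum has exact order $n^{3/2}\log n$. The worst-case variance at a fixed $\theta$ has exact order $n^3\log n$, whereas the likelihood ratio estimator has variance $O(n^3)$ throughout the class. No stability assumption is used. If the rates may differ by a factor exponential in $n$, the order $n^2$ cannot be improved.

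## 1. INTRODUCTION

Let $Z_t(\theta)$ be a generalized semi-Markov process (GSMP) with transition epochs $\tau_1,\tau_2,\dots$, and consider the sample performance
$$\gamma(\theta)=\int_0^{\tau_n}f(Z_t(\theta))\,dt,\qquad |f|\le1. \tag{1}$$
IPA estimates $dE[\gamma]/d\theta$ by $\gamma'(\theta)$. Glasserman [5] showed that $\gamma$ is continuous when events commute and do not interrupt one another. He deduced unbiasedness by dominating
$$\gamma^*=\sup\{|\gamma'(\theta)|:\theta\in\Theta,\ \gamma'(\theta)\text{ exists}\}.$$
Since $\gamma^*$ is the Lipschitz constant of $\gamma$, it also bounds every finite difference computed from the same random numbers.

The bound in [5] adds the speeds of $n$ epochs, each of order at most $n$. Our goal is to find out how much cancellation this ignores. For exponential clocks and at most $n$ event types, one with mean $\theta\in[1,2]$ and the others with mean one, the answer is as follows.

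| Quantity | Order given by [5] | Exact worst-case order |
|---|---|---|
| $E[\gamma^*]$ | $n^2$ | $n^{3/2}\log n$ |
| $\operatorname{Var}\gamma'(\theta)$ | $n^4$ | $n^3\log n$ |

The likelihood ratio estimator has variance $O(n^3)$ on the same class. Thus, even where IPA is unbiased, its worst-case variance exceeds that of the likelihood ratio method by an unbounded factor. We also find the exact dependence of the worst-case second moment on a bound $R\ge n$ for the spread of the rates. The systems attaining these orders depend on $n$.

The conditions of [5] are developed in Glasserman [6]. Studies of long runs, such as [7], [9] and [12], assume regeneration or ergodicity, and Cui et al. [2] compare the variances of IPA and likelihood ratio estimators under conditions on the performance function. We know of no earlier improvement of the order $n^2$ that covers all the systems above.

The closest mathematical precedent is an estimate of Davie [3, Proposition 2.2]. For Brownian motion $W$ and smooth, compactly supported $g$, he bounds the moments of $\int_0^1\partial_xg(t,W_t)\,dt$ in terms of $\sup|g|$ alone. Lemma 3 below is a counterpart for commuting systems, in which a perturbation can branch or die out and there is no Gaussian kernel. It loses a logarithm, and our examples show that this loss is real.

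## 2. PRELIMINARIES

A GSMP has a countable state space, a finite set of events, nonempty event lists $\mathcal E(s)$, and transition probabilities $p(s';s,\alpha)$. The initial state is fixed, $\tau_0=0$, and $Y_i=Z_{\tau_i}$. We assume the structural conditions of [5], in which $\alpha,\beta$ are distinct members of $\mathcal E(s)$.

**(C0).** The positive values of $p(\cdot\,;s,\alpha)$ are distinct.

**(C1).** If $p(s';s,\alpha)>0$, then $\beta\in\mathcal E(s')$.

**(C2).** If $p(s_1;s,\alpha)p(s_2;s_1,\beta)>0$, then some $s_3$ satisfies $p(s_3;s,\beta)=p(s_2;s_1,\beta)$ and $p(s_2;s_3,\alpha)=p(s_1;s,\alpha)$.

All clock samples are independent and exponential. The $k$th sample of one event $\alpha_0$ is $\theta\varepsilon_k$, where $E\varepsilon_k=1$ and $\theta\in\Theta=[1,2]$. Its rate is $\lambda_{\alpha_0}=1/\theta$. Samples of any other event $\alpha$ have rate $\lambda_\alpha$ and do not depend on $\theta$. By a *system* we mean such a GSMP together with a cost $|f|\le1$. For $R\ge2$, consider the condition

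**(R).** $\sum_\alpha\lambda_\alpha\le R$ and $\min_\alpha\lambda_\alpha\ge1/R$, for all $\theta\in\Theta$.

A *unit-rate system of size $n\ge2$* has at most $n$ events, with $\lambda_\alpha=1$ for $\alpha\ne\alpha_0$. It satisfies (R) with $R=n$. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

We first remove random routing. List the outcomes of an event in decreasing order of probability. Select the outcome of its $k$th occurrence by inversion, using an independent uniform variable assigned to that occurrence. By (C2), every positive value of $p(\cdot\,;s_1,\beta)$ is a value of $p(\cdot\,;s,\beta)$. By (C0), both sets of values sum to one, so they coincide. Condition (C2) now shows that $\alpha$ and $\beta$ lead to the same state in either order.

Condition on the routing variables and append the event counts to the state. Transitions are then deterministic maps $s\mapsto s\alpha$, with
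$$s\alpha\beta=s\beta\alpha\qquad\text{for distinct }\alpha,\beta\in\mathcal E(s). \tag{2}$$
It suffices to prove the upper bounds in this case. We use the following known result ([5, Lemma 4 and Theorem 2]; see [6] for full proofs): *every $\tau_i$ and $\gamma$ are a.s. continuous in $\theta$, and $E[\gamma'(\theta)]=dE[\gamma(\theta)]/d\theta$.*

The clock causing a transition was set at time zero or by an earlier transition. Tracing backwards expresses $\tau_i$ as the sum of a chain of clock samples. Let $\eta_i^k$ indicate that this chain contains $\theta\varepsilon_k$, and put $L_i=\varepsilon_1+\dots+\varepsilon_i$. In the absence of ties,
$$\tau_i'=\sum_k\varepsilon_k\eta_i^k\in[0,L_i].$$
We may set $f=0$ on states reached after $n$ or more transitions. Summation by parts in (1) then gives
$$\gamma'=\sum_{k=1}^n\varepsilon_kD_k,\qquad D_k=\sum_{i=1}^n\eta_i^k\,[f(Y_{i-1})-f(Y_i)]. \tag{3}$$
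In particular $\gamma^*\le2nL_n$, which is essentially the bound in [5].

## 3. PROPAGATION OF A SINGLE PERTURBATION

Fix $\theta$ and assume (R). Give each running clock a *mark* $\eta(\alpha)\in\{0,1\}$. When $\alpha$ occurs, newly set clocks inherit its mark and continuing clocks keep theirs. The marked process $(Z_t,\eta_t)$ is Markov. Let $\widehat Q$ be its generator, let $Q$ be that of $Z$, and put $P_t=e^{tQ}$. For bounded $g$, define
$$\Delta_\alpha g(s)=g(s\alpha)-g(s),\qquad \nabla g(s,\eta)=\sum_{\alpha\in\mathcal E(s)}\eta(\alpha)\lambda_\alpha\Delta_\alpha g(s).$$
Commutation enters this section only through the next identity. Relations of this kind are familiar for diffusions [4] and birth–death processes [1].

**Lemma 1.** $e^{t\widehat Q}\nabla g=\nabla P_tg$.

*Proof.* Let $\mathcal N_\alpha$ be the clocks set when $\alpha$ occurs in $s$, and let $\eta^\alpha$ be the resulting marking. Put
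$$B_\alpha=\sum_{\beta\in\mathcal N_\alpha}\lambda_\beta\Delta_\beta g(s\alpha)-\lambda_\alpha\Delta_\alpha g(s),\qquad \Delta_{\alpha\beta}=\Delta_\beta g(s\alpha)-\Delta_\beta g(s).$$
By (C1), with sums over $\beta\in\mathcal E(s)\setminus\{\alpha\}$,
$$Qg(s\alpha)-Qg(s)=B_\alpha+\sum_\beta\lambda_\beta\Delta_{\alpha\beta},$$
$$\nabla g(s\alpha,\eta^\alpha)-\nabla g(s,\eta)=\eta(\alpha)B_\alpha+\sum_\beta\eta(\beta)\lambda_\beta\Delta_{\alpha\beta}.$$
Multiply the first equation by $\eta(\alpha)\lambda_\alpha$ and the second by $\lambda_\alpha$, and sum over $\alpha$. The results agree, because (2) gives $\Delta_{\alpha\beta}=\Delta_{\beta\alpha}$. Thus $\nabla Q=\widehat Q\nabla$. All these operators are bounded, so the lemma follows from the exponential series. ∎

Start from any marked state, and suppose $f$ vanishes after $n$ transitions. Write $E_r$ for conditional expectation given the history up to time $r$. For $0\le r\le t$, Lemma 1 gives
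$$u_t(r):=E_r[\nabla f(Z_t,\eta_t)]=\nabla P_{t-r}f(Z_r,\eta_r).$$
This is a martingale in $r$, bounded by $2R$. Define nonnegative $w$ and $b_t$ by
$$w(r)^2=\mathbf 1_{\{0\le r<\tau_n\}}\sum_{\alpha\in\mathcal E(Z_r)}\lambda_\alpha,\qquad b_t(r)^2=\sum_{\alpha\in\mathcal E(Z_r)}\lambda_\alpha\big(\Delta_\alpha P_{t-r}f(Z_r)\big)^2.$$
Then, for every stopping time $\sigma\le t$,
$$|u_t(r)|\le w(r)b_t(r),\qquad E\int w^2=n,\qquad E_\sigma\int_\sigma^tb_t(r)^2dr\le1. \tag{4}$$
The first relation is the Cauchy–Schwarz inequality, together with $u_t(r)=0$ for $r\ge\tau_n$. The second holds because $w^2$ is the intensity of the first $n$ transitions. For the third, $b_t^2$ is the predictable variation rate of the martingale $P_{t-r}f(Z_r)$, which is bounded by one.

The next lemma is the main estimate. Its constant does not depend on how unevenly the transitions are spread in time.

**Lemma 2.** For every $T>0$,
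$$\Phi:=\int_0^T\!\int_0^tE[u_t(s)^2]\,ds\,dt\le Cn.$$

*Proof.* For $0\le s<t$, put $\ell=(t-s)/2$ and
$$A^+=\frac1\ell\int_s^{s+\ell}w,\qquad A^-=\frac1\ell\int_{s-\ell}^sw,\qquad \kappa^2=\int_s^{s+\ell}b_t^2,\qquad u^*=\sup_{s\le r\le s+\ell}|u_t(r)|.$$
The inequality $w>8A^+$ holds on at most one eighth of $[s,s+\ell]$. Bound $|u_t|$ by $u^*$ there, and by $8A^+b_t$ elsewhere. The martingale property gives
$$|u_t(s)|\le E_s\Big[\frac1\ell\int_s^{s+\ell}|u_t|\Big]\le\frac18E_s[u^*]+\frac8{\sqrt\ell}E_s[A^+\kappa].$$
Since $A^-$ is known at time $s$ and $E_s\kappa^2\le1$,
$$(E_s[A^+\kappa])^2\le E_s[(A^+)^2]\,E_s[\kappa^2]\le2E_s[(A^+-A^-)^2]+2E_s[(A^-)^2\kappa^2].$$
Squaring the previous display and applying Doob's inequality, we obtain
$$E[u_t(s)^2]\le\frac18E\big[u_t(\tfrac{s+t}2)^2\big]+\frac{256}\ell E[(A^+-A^-)^2]+\frac{256}\ell E[(A^-)^2\kappa^2]. \tag{5}$$
We integrate (5) over $0\le s<t\le T$. The first term contributes at most $\Phi/4$.

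For the second term, use the variables $(s,\ell)$. For fixed $\ell$, the function $A^+-A^-$ is the convolution of $w$ with a kernel whose Fourier transform has modulus $2(1-\cos\ell\xi)/(\ell|\xi|)$. Since $\int_0^\infty(1-\cos x)^2x^{-3}dx<\infty$, Plancherel's theorem gives, on every path,
$$\int_0^\infty\!\int_{\mathbb R}(A^+-A^-)^2\,ds\,\frac{d\ell}\ell\le C\int w^2.$$
By (4), the second term contributes at most $Cn$.

For the third term, fix $t$ and let $\mu(r)=\sup_{0\le s\le r}A^-$ for $r<t$. This process is adapted and nondecreasing. Since $[s-\ell,s]\subset[t-3\ell,t]$, we have $\mu(r)\le3w^*(t)$, where $w^*(t)=\sup_{h>0}h^{-1}\int_{t-h}^tw$. Also, $r\in[s,s+\ell]$ exactly when $2r-t\le s\le r$. Hence
$$\int_0^t\frac{(A^-)^2\kappa^2}{\ell}\,ds\le2\log2\int_0^t\mu(r)^2b_t(r)^2dr.$$
Let $\sigma_x=\inf\{r<t:\mu(r)^2>x\}$, with value $t$ if the set is empty. By (4),
$$E\int_0^t\mu^2b_t^2=\int_0^\infty E\Big[\int_{\sigma_x}^tb_t^2\Big]dx\le\int_0^\infty P(\sigma_x<t)\,dx\le9E[w^*(t)^2].$$
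The Hardy–Littlewood maximal inequality $\int(w^*)^2\le C\int w^2$ bounds the third contribution by $Cn$.

Thus $\Phi\le\Phi/4+Cn$. Since $\Phi$ is finite, the lemma follows. ∎

Let $\eta_{(i)}$ be the mark of the clock causing the $i$th transition, and put
$$D=\sum_{i=1}^n\eta_{(i)}[f(Y_i)-f(Y_{i-1})].$$

**Lemma 3.** For every marked initial state, every $n\ge1$ and every $|f|\le1$,
$$E[D^2]\le Cn\log(nR).$$

*Proof.* Making $f$ vanish after $n$ transitions changes $D$ by at most one, so assume that it does. Take $T=n^2R$. Since $E\tau_n\le nR$, we have $P(\tau_n>T)\le1/n$. The part of $D$ due to transitions after $T$ therefore has second moment at most $4n$. The remaining part has compensator $\int_0^Tu_t(t)\,dt$, and differs from it by a martingale of variance at most $4E\int w^2=4n$.

We bound the compensator by a dyadic martingale decomposition, as in stochastic sewing [10]. Set $u_t(s)=0$ for $s<0$. Let $K=\lceil\log_2(T^2R^2)\rceil$ and $\ell_j=2^{-j}T$. For $t<T$,
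$$u_t(t)=d_*(t)+\sum_{j=1}^Kd_j(t),$$
where $d_j(t)=u_t(t-\ell_j)-u_t(t-2\ell_j)$ and $d_*(t)=u_t(t)-u_t(t-\ell_K)$.

The variables $d_j(t)$ and $d_j(t')$ are orthogonal when $|t-t'|\ge2\ell_j$. Since $E[u_t(s)^2]$ is nondecreasing in $s$,
$$E\Big(\int_0^Td_j\Big)^2\le4\ell_j\int_0^TE[u_t(t-\ell_j)^2]\,dt\le8\int_0^T\!\int_{t-\ell_j}^{t-\ell_j/2}E[u_t(s)^2]\,ds\,dt.$$
The inner intervals do not overlap for different $j$, so $E(\sum_j\int d_j)^2\le8K\Phi$. In the same way, $|d_*|\le4R$ gives $E(\int d_*)^2\le32\ell_KTR^2\le32$. Now apply Lemma 2 and $K\le C\log(nR)$. ∎

The passage to tail bounds is a John–Nirenberg argument on blocks, which Lê [11] used for Davie's estimate.

**Lemma 4.** In the setting of Lemma 3, for every integer $p\ge1$,
$$P\big(|D|>C\sqrt{np\log(nR)}\big)\le2^{-p}.$$

*Proof.* Since $|D|\le2n$, we may assume $p\le n$. Divide the summands into $p$ consecutive blocks of length at most $2n/p$. Choose $x=C\sqrt{(n/p)\log(nR)}\ge2$. By Lemma 3 and the Markov property, the sum from any stopping index to the end of its block exceeds $x$ in absolute value with conditional probability at most $1/4$.

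Let $\pi$ be the conditional probability that the partial sums move by more than $2x$ before the block ends. Stopping at the first such move shows that $3\pi/4\le1/4$, so $\pi\le1/3$. The number $\nu$ of successive such moves in a block therefore satisfies $P(\nu\ge j\mid\text{past})\le3^{-j}$, and so $E[2^{\nu+1}\mid\text{past}]\le4$.

Each move has size at most $2x+2\le3x$, so the block sum is at most $3x(\nu+1)$ in absolute value. Thus $E[2^{|D|/(3x)}]\le4^p$, and $P(|D|>9xp)\le2^{-p}$. ∎

## 4. THE SAMPLE DERIVATIVE AND ITS SUPREMUM

**Theorem 1.** For every system satisfying (R), every $n\ge1$ and every $\theta\in\Theta$,
$$E[\gamma'(\theta)^2]\le Cn^3\log(nR),\qquad E[\gamma^*]\le Cn^{3/2}\log(nR).$$

*Proof.* The sum $D_k$ in (3) vanishes unless the $k$th occurrence of $\alpha_0$ is among the first $n$ transitions. At that occurrence $\varepsilon_k$ is known. Mark exactly the clocks that it sets. Apart from one term of size at most two, $-D_k$ is then a sum of the form $D$ over fewer than $n$ further transitions. The strong Markov property and Lemma 3 give $E[\varepsilon_k^2D_k^2]\le Cn\log(nR)$. Minkowski's inequality proves the first bound. The same argument shows that each $D_k$ obeys the tail bound of Lemma 4.

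For the second bound, put $\delta=(nR)^{-7}$. Take a grid of at most $3/\delta$ points in $\Theta$, including both endpoints, with spacing at most $\delta$. Consider three exceptional events:

1. $L_{n+2}>n^2$.
2. At some grid point, two of the sojourns $\tau_{i+1}-\tau_i$, $1\le i\le n+1$, are at most $2n^2\delta$.
3. At some grid point, some $|D_k|$ exceeds $C\sqrt n\log(nR)$.

Each has probability at most $C/n$. For the first, use Markov's inequality. For the second, each sojourn is conditionally exponential with rate at most $R$, so the probability is at most $(3/\delta)(n+1)^2(2n^2\delta R)^2$. For the third, use Lemma 4 with $p=\lceil9\log_2(nR)\rceil$ and a union bound.

Suppose none of these events occurs, and fix a sequence of $n$ events. By (C1), the parameters at which it is realized without ties are those satisfying two kinds of inequalities:

- $\tau_i<\tau_{i+1}$ for $1\le i<n$;
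- $\tau_n$ precedes the scheduled time of each other clock running just before $\tau_n$.

For a fixed sequence these inequalities are affine in $\theta$, with slopes at most $n^2$ in absolute value. They define an interval on which $\gamma'$ is constant. Almost surely, these finitely many intervals cover all but finitely many points of $\Theta$.

We claim that each nonempty interval contains a grid point. Otherwise it has length at most $\delta$, and two different inequalities become equalities at its two ends. At an interior point, both have slack at most $n^2\delta$. This makes two of the sojourns in the second exceptional event at most $n^2\delta$. (If both inequalities are of the second kind, they are the two sojourns following $\tau_n$.) These sojourns are continuous in $\theta$ with slopes bounded by $n^2$, so both are at most $2n^2\delta$ at a neighboring grid point. This is a contradiction.

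Hence $\gamma^*$ is attained on the grid, and (3) gives $\gamma^*\le CL_n\sqrt n\log(nR)$. On the exceptional events, the bound $\gamma^*\le2nL_n$ and the Cauchy–Schwarz inequality give a contribution of at most $Cn^{3/2}$ to $E[\gamma^*]$. ∎

For comparison we record a routine bound on the likelihood ratio estimator [8]. This estimator is $\gamma\Lambda$, where
$$\Lambda=\sum_{i=1}^n\Big(\frac{\tau_i-\tau_{i-1}}{\theta^2}\mathbf 1_{\{\alpha_0\in\mathcal E(Y_{i-1})\}}-\frac1\theta\mathbf 1_{\{\text{the }i\text{th event is }\alpha_0\}}\Big).$$
Differentiating the density of the first $n$ transitions shows that it is unbiased.

**Lemma 5.** In a unit-rate system, $E[(\gamma\Lambda)^2]\le Cn^3$. Consequently $|E[\gamma'(\theta)]|\le Cn^{3/2}$.

*Proof.* Each sojourn is conditionally exponential with rate at least $1/2$. Thus $E\gamma^4\le E\tau_n^4\le Cn^4$. The summands of $\Lambda$ are martingale differences with bounded fourth moments, so Burkholder's inequality gives $E\Lambda^4\le Cn^2$. Apply the Cauchy–Schwarz inequality. ∎

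## 5. SYSTEMS THAT ATTAIN THE BOUNDS

Our examples pass two tokens through a series of *pools* and *races*. A pool brings the tokens close together in time, while preserving a difference of order $n$ between the derivatives of their times. In the race that follows, both tokens slow down geometrically, which keeps them level unusually often. Each change of lead then contributes order $n$ to $\gamma'$.

Fix positive integers $m,J,M$ with $4^J\le M$. Put
$$H=JM,\qquad N=mH,\qquad v(a)=\lfloor2^{J-a/M}\rfloor\quad(0\le a<H).$$
Two events, $\alpha_0$ and a unit-rate event $\beta$, are always active. Every other event is a *job*, which has a unit-rate clock and occurs only once. The state is the vector of event counts. For $j=1,\dots,m$, the jobs are arranged as follows.

*Pool $j$* has $n_j$ jobs, where $n_1=4N$ and $n_j=4H$ for $j>1$. Let $y_j$ be the number of tokens it has received plus the number of its jobs completed. Its $i$th job starts when $y_j\ge i$. Lane $A_j$ opens when $y_j\ge n_j+1$, and lane $B_j$ opens when $y_j\ge n_j+2$. Pool 1 receives one token at time zero and another at the $N$th occurrence of $\alpha_0$.

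*Race $j$* consists of the lanes $A_j$ and $B_j$, each with $H$ jobs. When an open lane has completed $a<H$ jobs, its first $a+v(a)$ jobs have been started. Thus $v(a)$ are in progress. A finished lane sends a token to pool $j+1$, if there is one.

The sequence $a+v(a)$ is nondecreasing, because $2^J\le M$, and its last value is $H$. So the lanes are well defined, and every starting condition is monotone in the counts. Hence (C0)–(C2) hold. There are at most $10N+2$ events.

Let $a_j$ and $b_j$ count the completed jobs in the two lanes, and define
$$V_j(\theta)=\int_0^\infty\mathbf 1_{\{a_j>b_j\}}\,dt.$$
Let $U_j$ be the number of steps of $(a_j,b_j)$ of the form $(a,a)\to(a+1,a)$. Let $S_j$ be the event that both tokens have reached pool $j$ by the time $A_j$ opens.

**Lemma 6.** For each $\theta$, $|V_j'(\theta)|=L_NU_j$ a.s., and
$$E[U_j]\ge\frac{\sqrt{JH}}{16e}\,P(S_j).$$

*Proof.* The two arrival times at pool 1 have derivatives $0$ and $L_N$. Each increase of $y_j$ starts exactly one pool job or opens exactly one lane. So the two chains of clock samples pass through a pool without branching or ending. All jobs in a lane inherit the derivative of its opening time. In every race, therefore, the epochs of one lane have derivative $L_N$ and those of the other have derivative zero. The set of times at which $a_j>b_j$ consists of $U_j$ intervals, each begun by an event of $A_j$ and ended by one of $B_j$. This proves the first assertion.

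Condition on the history at the opening of $A_j$. On $S_j$, exactly one job of pool $j$ is still running, so $B_j$ opens after a unit exponential delay $\zeta$. Measured from their openings, the lane counts are independent pure birth processes with rates $v(a)$, and are independent of $\zeta$.

The times at which they reach $a$ differ by $W-\zeta$, where $W$ is a sum of independent Laplace variables with variances $2/v(i)^2$, $i<a$. The step $(a,a)\to(a+1,a)$ occurs if the first lane to reach $a$ is still there when the second arrives, and $A_j$ then moves first. Its probability is at least
$$\tfrac12E\big[e^{-v(a)|W-\zeta|}\big]. \tag{6}$$

Since $W$ is symmetric, giving $\zeta$ a random sign does not change the law of $|W-\zeta|$. That law is therefore the law of $|X|$, where $X$ has a symmetric log-concave density and variance $2+2\sum_{i<a}v(i)^{-2}$. We have
$$v(a)^2\le M,\qquad v(a)/v(i)\le2\cdot2^{-(a-i)/M}\quad(i<a), \tag{7}$$
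and consequently
$$v(a)^2\operatorname{Var}X\le2M+8\sum_{d\ge1}4^{-d/M}\le8M.$$
Chebyshev's inequality gives $P(v(a)|X|\le6\sqrt M)\ge3/4$. The distribution function of $|X|$ is concave on $[0,\infty)$, so $P(v(a)|X|\le1)\ge1/(8\sqrt M)$. Thus (6) is at least $1/(16e\sqrt M)$. Sum over the $H$ values of $a$, and note that $H/\sqrt M=\sqrt{JH}$. ∎

For large $n$, now choose
$$J=\lfloor\tfrac15\log_2n\rfloor,\qquad m\in\{1,J\},\qquad M=\Big\lfloor\frac n{40mJ}\Big\rfloor. \tag{8}$$
Then $4^J\le M$ and $n/80\le N\le n/40$. With any cost $|f|\le1$, we have a unit-rate system of size $n$. Write $z_\alpha(t)$ for the number of occurrences of $\alpha$ by time $t$.

**Lemma 7.** Under (8), there is an event $G$ with $P(G^c)=o(1/n)$ on which $N/2\le L_N\le3N/2$ and the following hold for every $\theta\in\Theta$:

1. Every $S_j$ occurs, and the races occupy nonoverlapping subintervals of $[N,11N]$.
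2. $\tau_n>11N$.
3. $|z_\beta(t)/z_{\alpha_0}(t)-\theta|\le CN^{-1/3}$ for $N\le t\le11N$.

*Proof.* Let $\Pi_0$ and $\Pi_1$ be the unit Poisson processes for which $z_{\alpha_0}(t)=\Pi_0(t/\theta)$ and $z_\beta(t)=\Pi_1(t)$. Let $G$ be the event that:

- $|\Pi_i(t)-t|\le N^{2/3}$ for $t\le11N$ and $i=0,1$;
- no job lasts longer than $H$;
- the total duration of the jobs in each pool, and in each race, is within ten percent of its mean.

This event does not depend on $\theta$. Since $H\ge cn/\log n$, Chernoff bounds give $P(G^c)=o(1/n)$. The bounds on $L_N$ and the third assertion follow from the first condition. So does the second assertion, since at most $10N+2(11N+N^{2/3})<n$ transitions occur by time $11N$.

The second token reaches pool 1 by time $3N$, whereas one token alone needs at least $3.6N$ to finish the pool. Hence $S_1$ occurs. If $S_j$ occurs, both lanes finish within $H+2.2H$ of the opening of $A_j$. One token alone needs at least $3.6H$ to finish pool $j+1$. Hence $S_{j+1}$ occurs, and race $j$ is over by the time race $j+1$ begins.

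At most two jobs of pool 1 run at once, so $A_1$ opens no earlier than $(3.6N-H)/2\ge N$. Some job is always running until the last race ends. That race therefore ends by the total duration of all jobs, which is at most $11N$. ∎

Since $U_j\le H$, Lemmas 6 and 7 give, for large $n$ and all $j$ and $\theta$,
$$E\big[\mathbf 1_G|V_j'(\theta)|\big]\ge\frac N2\big(E[U_j]-HP(G^c)\big)\ge cN\sqrt{JH}. \tag{9}$$

**Theorem 2.** For every sufficiently large $n$:

(a) some unit-rate system of size $n$ has $\operatorname{Var}\gamma'(\theta)\ge cn^3\log n$ for every $\theta\in\Theta$;

(b) some unit-rate system of size $n$ has $E[\gamma^*]\ge cn^{3/2}\log n$.

*Proof.* (a) Take $m=1$ and $f=\mathbf 1_{\{a_1>b_1\}}$. On $G$ we have $\gamma=V_1$ throughout $\Theta$. By (9), $E|\gamma'(\theta)|\ge cn^{3/2}\sqrt{\log n}$. Lemma 5 shows that the squared mean of $\gamma'(\theta)$ is only $O(n^3)$, which gives the variance bound.

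(b) Take $m=J$. We let the cost estimate $\theta$ from the state and try a different pattern of signs in each part of $\Theta$.

Choose $2^m$ points $\theta_\nu$ in the interior of $\Theta$, at least $2^{-m}$ apart, and an array of signs $\xi_{j\nu}\in\{-1,1\}$. Set $f=0$ if $a_j\le b_j$ for every $j$. Otherwise set $f=\xi_{j\nu}$, where $j$ is the least index with $a_j>b_j$ and $\theta_\nu$ is the point nearest to $z_\beta/z_{\alpha_0}$. Ties and zero denominators may be resolved arbitrarily.

Since $2^{-m}\ge n^{-1/5}$, Lemma 7 shows that on $G$, for large $n$, we have $\gamma=\sum_j\xi_{j\nu}V_j$ in a neighborhood of $\theta_\nu$. Therefore
$$\gamma'(\theta_\nu)=\sum_{j=1}^m\xi_{j\nu}V_j'(\theta_\nu).$$

Now draw the signs independently and uniformly, independently of the clocks. Call $\nu$ *aligned* if $\xi_{j\nu}$ is the sign of $V_j'(\theta_\nu)$ for every $j$, counting zero as positive. Given the clocks, the indices are aligned independently, each with probability $2^{-m}$. A specified $\nu$ is the only aligned index with probability
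$$2^{-m}(1-2^{-m})^{2^m-1}\ge2^{-m}/e.$$
These events are disjoint for different $\nu$. Averaging over signs and clocks and using (9), we get
$$E[\gamma^*]\ge\frac{2^{-m}}e\sum_\nu\sum_{j=1}^mE\big[\mathbf 1_G|V_j'(\theta_\nu)|\big]\ge c\,mN\sqrt{JH}=cN^{3/2}\sqrt{mJ}.$$
Some fixed array of signs does at least as well as the average. Finally, $m=J$ has order $\log n$. ∎

Theorems 1 and 2 establish the table in the introduction. Unequal rates lead from there back to the bound of [5].

**Theorem 3.** Let $n$ be sufficiently large, $R\ge n$ and $\theta\in\Theta$. The supremum of $E[\gamma'(\theta)^2]$ over systems satisfying (R) lies between two absolute constant multiples of
$$n^3\min(n,\log R).$$
If $R\ge2^n$, some such system has $E[\gamma^*]\ge E|\gamma'(\theta)|\ge cn^2$.

*Proof.* The upper bound follows from Theorem 1 and $\gamma^*\le2nL_n$.

For the lower bound, take $m=1$, $J=\min(\lfloor\log_2R\rfloor,\lfloor n/80\rfloor)$, $M=\lfloor n/(40J)\rfloor$ and $N=H=JM$. We no longer require $4^J\le M$. Modify the construction in three ways:

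- Each lane runs its jobs one at a time, with job $a+1$ having rate $v(a)=2^{-a/M}$.
- The event $\alpha_0$ stops after $N$ occurrences.
- The event $\beta$ becomes permanently active only when both lanes have finished.

Conditions (C0)–(C2) still hold. There are at most $n$ events, with rates in $[1/R,1]$, so (R) holds. Both lanes finish within $7N\le n$ transitions. Hence the cost $f=\mathbf 1_{\{a_1>b_1\}}$ gives $\gamma=V_1$.

The proof of Lemma 6 uses the lane rates only through (7), which remains true. Let $G$ now be the event that $N/2\le L_N\le3N/2$ and the pool jobs have total duration at least $3.6N$. Then $G\subset S_1$ and $P(G^c)\le Ce^{-cN}$. Thus (9) holds, and $E|\gamma'(\theta)|\ge cn^{3/2}\sqrt J$. Both assertions follow. ∎

## 6. CONCLUSIONS

With exponential clocks, the commutation that makes sample performance continuous also forces cancellation in its derivative. For unit-rate systems of size $n$, the mean of the dominating function in [5] can be reduced from order $n^2$ to $n^{3/2}\log n$, and no further. The worst-case root mean square at a fixed parameter has order $n^{3/2}\sqrt{\log n}$, so the two worst cases differ by a factor of exact order $\sqrt{\log n}$.

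Our lower bounds use a number of event types that grows with $n$. We do not know whether the logarithm in Lemma 3 can be removed when $R$ is bounded, and we have not proved upper bounds for nonexponential clocks.
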